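# Instance-Optimal Belief Convergence in Connectivity-Constrained Search with False Alarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected team of speed-limited sensors must locate a stationary target from reports that contain false alarms and misses. Ziavras, Zhang, Sundaram and Brinton proved that the shared Bayesian belief concentrates on the target when the planner obeys a revisiting assumption. We construct a planner that needs no such assumption. Its belief converges to the target almost surely, at an exponential rate that does not depend on the size of the region. We bound its expected search time through a deterministic routing problem, in which each cell needs a number of looks logarithmic in its prior rank among nearby cells. We also prove a converse. Unless one cell dominates the instance, no adaptive planner beats the routing value by more than a factor that is logarithmic in the team size and independent of the region, mesh, prior and confidence level. For a fixed team and sensor, this determines the optimal Bayes risk up to a constant factor, and a polynomial-time planner attains that order.

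## I. INTRODUCTION

A robot team on a search-and-rescue mission has to decide where to move and how long to remain after an ambiguous report. Ziavras et al. [1] study this task for a connected team that fuses its measurements and maintains an exact posterior $\phi(\cdot,t)$ over $c$ cells. Their convergence theorem assumes Aggregated Global Identifiability (AGI), a revisiting condition with a belief threshold $\epsilon_{th}$. It gives $\lim_t\phi(p,t)\ge 1-(c-1)\epsilon_{th}$ at the target cell $p$ [1, Thm. V.4].

Their rate and time bounds need more: every window of $T$ steps must sense the target or all other cells. False beliefs then decay at rate at least $\min(\kappa_0,\kappa_1)/T$, where $\kappa_0,\kappa_1$ are the Kullback–Leibler divergences of one look. For a uniform prior, the expected time to reach confidence $1-\eta$ is $O(T\log(c/\eta))$ [1, Thm. V.5, Cor. V.5.1]. The revisiting conditions are not proved for the planner of [1], and no lower bound is given.

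**Key Challenges.** Two obstacles separate these results from an optimal guarantee.

*1. False alarms compete with coverage.* On a fine mesh, many cells report a detection at every step. Investigating them all stalls the team, while postponing them to the next sweep multiplies the search time.

*2. A lower bound must cover adaptive motion.* A competing team may reshape itself to watch only the cells whose reports have been positive so far. We must limit what this can save.

**Main Contributions.**

- **Convergence Without AGI:** If every cell can be reached, our planner achieves $\phi(p,t)\to1$ almost surely, with rate at least $\kappa_1$ per step (Theorem V.3).
- **Search Time for Every Prior:** Its expected confirmation time is at most $O(V)+\log(1/\eta)/\kappa_1$, where $V$ is the value of a deterministic routing problem (Theorem V.4). The confidence level no longer multiplies the travel time.
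- **Matching Lower Bound:** Unless one cell dominates the instance, every adaptive procedure has Bayes risk at least of the order of $V$, truncated at the error penalty (Theorem V.6). The resulting optimal order is attained in polynomial time (Corollary V.9).

## II. RELATED WORKS

Sufficient conditions for a mobile search to succeed despite false alarms appear in [1], [2]. Active hypothesis testing provides asymptotically optimal policies when any cell can be probed next [3]–[5], including with switching costs [6]. As the error probability vanishes on a fixed instance, the cost of touring the region becomes a lower-order term. That cost is our main concern. General approximation algorithms apply at every error level, but lose logarithmic factors in the number of hypotheses or locations [7], [8].

With a perfect sensor, search is a minimum-latency problem [9]. Nguyen [10] gives an approximation algorithm for a perfect sensor with an extended footprint. Chakraborty et al. [11] treat misses together with travel times, assuming no false alarms. Li and Liu [12] obtain a constant factor for independent Markov chains with metric switching costs, advanced one at a time. In our problem the single target couples the cells, and each step observes many of them. To our knowledge, no constant-factor guarantee was known for arbitrary priors with travel, overlapping footprints and both types of error.

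Several of our tools are classical. Alternating a broad search with the investigation of contacts is standard in search theory [13], [14], and [15] adapts dwell times along a fixed route. We screen cells with the Shiryaev–Roberts statistic [16], [17], and double route lengths as in [9], [10], [12]. The counting step in our lower bound is a uniform convergence argument in the style of [18]. The new elements are the rank-dependent routing problem and the proof that it constrains every adaptive planner.

## III. PROBLEM FORMULATION

### A. Search Space and Sensing Model

We follow the model of [1]. A team of $n$ agents moves in a convex workspace $\Omega\subseteq\mathbb R^d$. The target lies in a finite mesh $X_h\subset\Omega$ of $c\ge2$ cells.

A configuration $x\in\Omega^n$ is *feasible* if the agents are pairwise at least $d_c$ apart and the links of length at most $r_c$ form a connected graph. Further translation-invariant constraints, such as the determinant constraint of [1], may be added. A step joins two feasible configurations and moves each agent by at most $d_{\max}$. In particular, the team can hold position or reverse a step.

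A *route of length $t$* is a sequence of $t$ configurations joined by steps and starting at the initial configuration $x(0)$. The empty route is allowed.

From $x$, the team senses the *footprint* $S(x)=\{q\in X_h:P_d(q,x)\ge1-\delta\}$. In the *fused quadratic model* of [1],

$$f(r)=\tfrac12r^2+\epsilon,\qquad F(q,x)=\sum_{i=1}^n\frac1{f(\|q-x_i\|)},\qquad P_d=1-\mathbf Q\big(\sqrt{\gamma_sF}-\mathbf Q^{-1}(P_{fa})\big),\tag{1}$$

where $\mathbf Q$ is the Gaussian tail function and $\epsilon,\gamma_s>0$. We need this particular form only in Section V-C.

### B. Measurement and Belief Update

At step $t$, each $q\in S(x(t))$ gives a binary report $y_t(q)$. It equals $1$ with probability $P_d(q,x(t))$ at the target and $P_{fa}$ elsewhere. The likelihood ratio $\ell_t(q)$ is $P_d/P_{fa}$ after a report of $1$, is $(1-P_d)/(1-P_{fa})$ after a report of $0$, and is $1$ if $q$ is not sensed. With prior $\phi_0$,

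$$\phi(q,t)=\frac{\phi_0(q)\Lambda_t(q)}{\sum_r\phi_0(r)\Lambda_t(r)},\qquad \Lambda_t(q)=\prod_{s<t}\ell_s(q).\tag{2}$$

Let $N_t(q)$ count the looks at $q$ before time $t$, and let $\tau_\eta=\inf\{t:\max_q\phi(q,t)\ge1-\eta\}$ for $\eta\in(0,1)$. We write $\mathbb P_p,\mathbb E_p$ when the target is at $p$, and $\mathbb P,\mathbb E$ when $p\sim\phi_0$. The sensor constants are

$$\kappa_1=\mathrm{KL}(1-\delta\,\|\,P_{fa}),\qquad \bar\kappa=\max\{1,\log(1/P_{fa})\},\qquad e^{-\beta_\delta}=\sqrt{P_{fa}(1-\delta)}+\sqrt{(1-P_{fa})\delta},$$

where $\mathrm{KL}$ is the Bernoulli divergence. Note that $\log\ell_t(q)\le\bar\kappa$ and $\kappa_1\le\bar\kappa$.

### C. Optimization Problem

A *procedure* consists of a planner, a stopping time $\tau$ and a named cell $\hat p$, all possibly randomized. For an integer error penalty $M\ge1$, its Bayes risk is

$$\mathcal R_M=\mathbb E[\tau]+M\,\mathbb P(\hat p\ne p).$$

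Let $\mathcal R_M^*$ be the infimum over all procedures.

Let $D_q$ be the length of a shortest route that senses $q$, and write $\wedge$ for the minimum. Put

$$a_q=\phi_0(q)(D_q\wedge M),\qquad \Xi_M=\max_qa_q.$$

We call the instance *diffuse* if $\max_q\phi_0(q)\le\frac12$ and $\Xi_M\le\frac12\sum_qa_q$. That is, no single cell accounts for more than half of the prior, or of the mean truncated distance to the target.

### D. The Routing Problem

Partition $X_h$ into *tiles* so that each footprint meets at most $\Delta$ tiles. Order the cells of each tile by decreasing prior, and let $\mathrm{rk}(q)\in\{1,2,\dots\}$ be the position of $q$ in its tile. The *demand* of $q$ is

$$m(q)=1+\Big\lfloor\frac{\log \mathrm{rk}(q)}{\bar\kappa}\Big\rfloor .$$

This is roughly the number of positive reports that $q$ needs to stand out from the false alarms of its more likely neighbors.

A route *serves* $q$ if it senses $q$ at least $m(q)$ times. For real $t\ge0$, let $U(t)$ be the least prior mass left unserved by a route of length at most $t$. Define

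$$V(M)=\int_0^MU(t)\,dt.\tag{3}$$

The function $U$ is nonincreasing and equals $1$ on $[0,1)$. It vanishes from time $T^*$ on, where $T^*$ is the length of a shortest route serving all cells. The definition of $V$ involves no reports, and it uses exactly the team's motion and connectivity constraints.

## IV. ALGORITHM METHODOLOGY

### A. The Hold Rule

Algorithm 1 can be added to any base planner. It uses weights $w(q)\in(0,1]$ that satisfy

$$\sum_{q\in S(x)}w(q)\le1\quad\text{for all feasible }x.\tag{4}$$

Define the report scores $\lambda(1)=(1-\delta)/P_{fa}$ and $\lambda(0)=\delta/(1-P_{fa})$. Set

$$\mu=1+\frac{\sqrt8}{e^{\beta_\delta}-1},\qquad b(q)=\frac{8\mu}{w(q)}.$$

> **Algorithm 1: Search with the Hold Rule**
>
> Initialize $W(q)=0$ for every cell. Repeat the following, entering every report into (2).
>
> 1. **Scheduled step:** Take the next configuration $x$ of the base planner and sense $S(x)$.
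> 2. **Screening:** For each $q\in S(x)$, set $W(q)\leftarrow(1+W(q))\lambda(y(q))$. If $W(q)\ge b(q)$, flag $q$ and reset $W(q)$ to $0$.
> 3. **Verification:** For each cell just flagged, in turn, hold position and multiply the scores of its new reports until the product is at most $1/8$. These steps do not change $W$.

A verification of the target may continue forever, and this is how the team settles on it. The algorithm uses neither $\eta$ nor $M$.

### B. The Phased Planner

For $k\ge0$, choose a nonempty route $\gamma_k$ of length at most $A_12^k$ whose unserved mass $u_k$ is at most $A_2U(2^k)$, where $A_1,A_2\ge1$. Optimal routes give $A_1=A_2=1$. Put

$$w(q)=\frac1{\Delta\,\mathrm{rk}(q)(\mathrm{rk}(q)+1)},\qquad g=\Big\lceil\frac{5(\log(16\mu\Delta)+3\bar\kappa)}{\kappa_1}\Big\rceil\ge15.\tag{5}$$

Each tile has total weight at most $1/\Delta$, so (4) holds.

In phase $k$, the base planner follows $\gamma_k$, spending $g$ scheduled steps at each configuration, and then retraces it to $x(0)$. The phase has at most $(g+1)A_12^k$ scheduled steps. The *phased planner* is Algorithm 1 with this schedule and these weights. All its configurations are feasible.

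## V. ANALYSIS

The following conditions are in force throughout. Apart from reachability, they are the standing conditions of [1].

**Assumption V.1.**

- (A1) $0<P_{fa}<1-\delta<1$ and $P_d<1$. The reports of a step are independent given the past.
- (A2) The team shares the belief (2), and its planner does not anticipate reports.
- (A3) Every cell has $\phi_0(q)>0$ and $D_q<\infty$. Hence $T^*<\infty$.

### A. Convergence and Search Time

The first lemma is a standard likelihood-ratio argument. Part (i) is essentially contained in [1, Thm. V.5].

**Lemma V.1 (Looks at the target).** *For any planner:*

*(i) $-\log(1-\phi(p,t))\ge\kappa_1N_t(p)-o(t)$ holds $\mathbb P_p$-almost surely.*

*(ii) $\kappa_1\,\mathbb E_p[N_{\tau_\eta}(p)]\le\log\frac1{\eta\phi_0(p)}+1+\bar\kappa$.*

*Proof.* Under $\mathbb P_p$, the process $\phi_0(p)+\sum_{q\ne p}\phi_0(q)\Lambda_t(q)$ is a positive martingale started at $1$. By Ville's inequality its supremum $Q$ satisfies $\mathbb P_p(Q\ge z)\le1/z$, so $\mathbb E_p\log Q\le1$. By (2),

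$$1-\phi(p,t)\le \frac{Q}{\phi_0(p)\Lambda_t(p)}.\tag{6}$$

When $p$ is sensed, $\log\ell_t(p)$ has conditional mean $\mathrm{KL}(P_d\|P_{fa})\ge\kappa_1$. Its conditional second moment is uniformly bounded, because $u\log^2u$ is bounded on $(0,1]$. The martingale strong law and (6) give (i).

For $t<\tau_\eta$, (6) gives $\Lambda_t(p)\le Q/(\eta\phi_0(p))$. Hence $\log\Lambda_{t\wedge\tau_\eta}(p)\le\log\frac Q{\eta\phi_0(p)}+\bar\kappa$ for every $t$. The left side has mean at least $\kappa_1\mathbb E_pN_{t\wedge\tau_\eta}(p)$. Letting $t\to\infty$ proves (ii). ∎

Let $J$ be the number of scheduled steps that Algorithm 1 ever executes. Let $\sigma$ be $J$ plus the number of steps spent verifying empty cells. All remaining steps verify $p$, so

$$t\le\sigma+N_t(p)\quad\text{for all }t.\tag{7}$$

**Lemma V.2 (Cost of holding).** *For any base planner:*

*(i) $\mathbb E_p[\sigma\wedge M]\le\frac98\,\mathbb E_p[J\wedge M]$ for $M\in\{1,2,\dots,\infty\}$.*

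*(ii) Given the history before any scheduled step, the expected number of scheduled looks at $p$ from then on is at most*
$$\nu(p)=\frac{8(\log b(p)+\bar\kappa)}{7\kappa_1}.$$

*Proof.* (i) A score from an empty cell has $\mathbb E\lambda=1$ and $\mathbb E\sqrt\lambda=e^{-\beta_\delta}$. By Markov's inequality, its verification lasts more than $i\ge1$ steps with probability at most $\sqrt8e^{-i\beta_\delta}$. The expected duration is therefore at most $\mu$.

Fix $q\ne p$. The sum of $W(q)$ and all values erased by its resets, minus the number of scheduled looks at $q$, is a martingale started at $0$. Stop it at time $t$ or after the $M$-th scheduled step, whichever comes first, and let $t\to\infty$. Each flag erases at least $b(q)$. So, within the first $M$ scheduled steps, the expected number of flags of $q$ is at most $w(q)/(8\mu)$ times the expected number of scheduled looks at $q$.

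By (4), these steps raise at most $\mathbb E_p[J\wedge M]/(8\mu)$ false flags in expectation. Each costs at most $\mu$ in conditional mean. Since $\sigma\wedge M$ is at most $J\wedge M$ plus these costs, (i) follows.

(ii) Add up $\log\lambda$ over the scheduled looks at $p$, from the given time through the next flag of $p$. Before that flag, the exponential of the sum is at most $\max\{1,W(p)\}<b(p)$. The sum therefore never exceeds $\log b(p)+\bar\kappa$. Each term has conditional mean at least $\kappa_1$, since $P_d\ge1-\delta$. By optional stopping, the expected number of terms is at most $(\log b(p)+\bar\kappa)/\kappa_1$.

A score from the target has $\mathbb E[1/\lambda]\le1$. By Ville's inequality, a verification of $p$ ends with conditional probability at most $1/8$. Summing over successive flags contributes the factor $\sum_{i\ge0}8^{-i}=8/7$. ∎

**Theorem V.3 (Convergence).** *Under the phased planner, for every $p$ and $\mathbb P_p$-almost surely,*

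$$\phi(p,t)\to1\qquad\text{and}\qquad\liminf_{t\to\infty}-\frac1t\log\big(1-\phi(p,t)\big)\ge\kappa_1.$$

*With any other base planner, Algorithm 1 achieves the same almost surely on the event that $p$ is sensed infinitely often.*

*Proof.* By Lemma V.2(ii), there are almost surely finitely many scheduled looks at $p$. Every other look at $p$ belongs to one of the finitely many verifications that directly follow them. So if $p$ is sensed infinitely often, one of these verifications never ends. Then $t-N_t(p)$ is bounded, and Lemma V.1(i) applies.

For the phased planner, $\gamma_k$ serves every cell once $2^k\ge T^*$. Thus $J=\infty$ would entail infinitely many scheduled looks at $p$, and so $J<\infty$ almost surely. Verifications of empty cells end almost surely, so the team eventually verifies $p$ forever. ∎

**Theorem V.4 (Search time).**

*(i) If the base planner senses $p$ in every $T$ consecutive scheduled steps, then Algorithm 1 satisfies*

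$$\mathbb E_p[\tau_\eta]\le\frac{9T}{7\kappa_1}\Big(\log\frac{8\mu}{w(p)}+\bar\kappa\Big)+\frac1{\kappa_1}\Big(\log\frac1{\eta\phi_0(p)}+1+\bar\kappa\Big).$$

*(ii) For all $\eta\in(0,1)$ and $M\in\{1,2,\dots,\infty\}$, the phased planner satisfies*

$$\mathbb E[\tau_\eta\wedge M]\le13\,gA_1A_2\,V(M)+\frac{\log(1/\eta)}{\kappa_1}.\tag{8}$$

*Proof.* (i) As in the preceding proof, $J<\infty$ and the last scheduled step senses $p$. So $J$ is at most $T$ times the number of scheduled looks at $p$, and $\mathbb E_p\sigma\le\frac98T\nu(p)$. Apply (7) and Lemma V.1(ii).

(ii) We bound the two terms of (7) separately.

*Scheduled steps.* Since $\log\mathrm{rk}(q)<\bar\kappa\,m(q)$, we have $\log b(q)\le\log(16\mu\Delta)+2\bar\kappa\,m(q)$. By (5), $g\,m(q)\ge4\nu(q)$. If $\gamma_k$ serves $p$, completing phase $k$ takes at least $g\,m(p)$ scheduled looks at $p$. By Markov's inequality, this has probability at most $1/4$ given the history at the start of the phase.

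Put $u_{-1}=1$. Classify $p$ by the last phase $i<k$ whose route does not serve it, with $i=-1$ if there is none. This gives

$$\mathbb P(\text{phase }k\text{ starts})\le\sum_{i=-1}^{k-1}u_i\,4^{\,i+1-k}.$$

Let $k^*=\lfloor\log_2M\rfloor$. Because $M\le2^{k^*+1}$,

$$\mathbb E[J\wedge M]\le(g+1)A_1\sum_{k=0}^{k^*+1}2^k\,\mathbb P(\text{phase }k\text{ starts})\le4(g+1)A_1\sum_{i=-1}^{k^*}2^iu_i.$$

For $i\ge0$ we have $2^iu_i\le2A_2\int_{2^{i-1}}^{2^i}U$, and the term $i=-1$ equals $\int_0^{1/2}U$. The last sum is thus at most $2A_2V(M)$. Lemma V.2(i) gives

$$\mathbb E[\sigma\wedge M]\le9(g+1)A_1A_2V(M)\le10gA_1A_2V(M).$$

*Looks at the target.* A route of length at most $t$ meets at most $\Delta t$ tiles and serves only cells of rank below $e^{\bar\kappa t}$. It therefore serves at most $\Delta te^{\bar\kappa t}$ cells. Take a route attaining $U(t)$, and note that $g\kappa_1\ge\log\Delta+3\bar\kappa$. For $t\ge1$,

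$$\mathbb P\big(\phi_0(p)<e^{-g\kappa_1t}\big)\le U(t)+\Delta te^{(\bar\kappa-g\kappa_1)t}\le U(t)+e^{-t}.$$

The final bound also holds for $t<1$, where $U(t)=1$. Integrating over $[0,M]$ and using $V(M)\ge1$,

$$\mathbb E\Big[M\wedge\frac{\log(1/\phi_0(p))}{\kappa_1}\Big]\le g\,\mathbb E\Big[M\wedge\frac{\log(1/\phi_0(p))}{g\kappa_1}\Big]\le2gV(M).$$

Also $(1+\bar\kappa)/\kappa_1\le gV(M)$. By Lemma V.1(ii), $\mathbb E[N_{\tau_\eta}(p)\wedge M]\le3gV(M)+\log(1/\eta)/\kappa_1$. Adding the two estimates proves (8). ∎

For finite $M$, stop at $\tau_{1/M}\wedge M$ and name the most likely cell. The error probability is at most $1/M+\mathbb P(\tau_{1/M}>M)$, so this procedure has

$$\mathcal R_M\le2\,\mathbb E[\tau_{1/M}\wedge M]+1\le26\,gA_1A_2V(M)+\frac{2\log M}{\kappa_1}+1.\tag{9}$$

### B. Lower Bound for Every Planner

We use two properties of the tiles. Both are verified for model (1) in Section V-C.

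**Assumption V.2 (Local geometry).** There are positive integers $\Theta$ and $v$ such that:

- (T1) If $S(x)$ meets a tile, the team can leave $x$ and return within $\Theta$ steps, sensing every cell of that tile on the way. We call this a *sweep* of the tile.
- (T2) For $k\ge2$ and any set $G$ of at most $k$ cells, there are at most $k^v$ distinct sets among $\emptyset$ and the traces $G\cap S(x)$.

*Constants.* Put

$$K=\Delta\Theta v,\qquad k_0=(150K)^8,\qquad \chi=3+\Big\lfloor\frac{\log k_0}{\bar\kappa}\Big\rfloor,\qquad\varepsilon=\frac{4K\log^2k_0}{\sqrt{k_0}}.$$

Say that a procedure *succeeds* if it names $p$ and has sensed $p$ at least once. Let $e(t)$ be the infimum of the failure probability over procedures that take at most $t$ steps.

The next lemma is the core of the converse. We run a procedure in a region with no target. Cells that begin with a string of false alarms imitate the target, so a good procedure must keep looking at them. These cells form a random sample of their tile, and a few footprints cannot cover the sample without covering most of the cells it was drawn from.

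**Lemma V.5 (From procedures to routes).** *Under Assumption V.2, for every $t\ge0$,*

$$U(4\chi t)\le2e(t)+2\varepsilon\,U\Big(\frac t{2\Delta\Theta}\Big).\tag{10}$$

*Proof.* For $t<1$ we have $e(t)=1$, so assume $t\ge1$. Fix a procedure that takes at most $t$ steps. Let $e_q$ be its failure probability under $\mathbb P_q$.

*Step 1: Blocks.* Call a cell *leading* if its rank is below $k_0$. Divide the other cells of each tile into *blocks*, with ranks in $[k,2k)$ for $k=k_0,2k_0,4k_0,\dots$. For a nonempty block $G$ with parameter $k$, put

$$j=\Big\lfloor\frac{\log k}{2\bar\kappa}\Big\rfloor,\qquad\rho=e^{-\bar\kappa j}\ge k^{-1/2},\qquad\phi_G=\max_{q\in G}\phi_0(q).$$

Note that $j+1\le\log k$.

A route *nearly serves* a leading cell if it senses it at least once, and a cell of $G$ if it senses it at least $j+1$ times. Leading cells have $m(q)\le\chi$. Cells of $G$ have $\log\mathrm{rk}(q)/\bar\kappa<2(j+1)+1$, so $m(q)\le3(j+1)\le\chi(j+1)$. Repeating each configuration $\chi$ times therefore serves every nearly served cell.

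*Step 2: A run with no target.* Let $\alpha=e^{-\bar\kappa}\le P_{fa}$, and draw independent Bernoulli$(\alpha)$ bits $z_{q,i}$. Generate the $i$-th report of $q$, taken from configuration $x$, with an independent uniform variable attached to $(q,i)$. The report is $1$ with probability

$$P_d(q,x)\ \text{ if }z_{q,i}=1,\qquad\qquad\frac{P_{fa}-\alpha P_d(q,x)}{1-\alpha}\in[0,1]\ \text{ if }z_{q,i}=0.$$

Given the past, each report is then Bernoulli$(P_{fa})$. Call this the *empty run*. Let $N(q)$ be its look counts and $\hat p$ its decision. Unsubscripted probabilities in this proof refer to this construction.

Replace all bits of one cell $q$ by ones, keeping all other randomness. The resulting run has law $\mathbb P_q$ and is independent of the original bits of $q$. If $N(q)=0$, the two runs coincide, so

$$\Pr(N(q)=0)\le e_q.\tag{11}$$

For $q\in G$, let $\xi_q$ indicate that the first $j$ bits of $q$ are ones. These indicators are independent Bernoulli$(\rho)$ variables. If $\xi_q=1$ and $N(q)\le j$, the two runs again coincide. By the independence just noted,

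$$\Pr\big(\xi_q=1,\ N(q)\le j,\ \hat p\ne q\big)\le\rho\,e_q.\tag{12}$$

*Step 3: A random route.* Let $s_B$ count the steps of the empty run whose footprint meets tile $B$. Then $\sum_Bs_B\le\Delta t$. For each tile, insert $\lfloor s_B/(\Delta\Theta)\rfloor$ sweeps at one such step. This gives a route $\gamma$ of length at most $2t$.

For a block $G\subseteq B$, put $s=\Delta\Theta(j+1)$ and

$$Y_G=\begin{cases}\{q\in G:N(q)\le j\},&s_B<s,\\ \emptyset,&s_B\ge s.\end{cases}$$

The route $\gamma$ nearly serves every cell of $G\setminus Y_G$. When $s_B<s$, the set $Y_G$ is determined by a list of $s-1$ traces on $G$, padded with empty sets. By (T2), $Y_G$ belongs to a deterministic family $\mathcal Y$ with $|\mathcal Y|\le k^{v(s-1)}+1\le k^{vs}$. Hence $\log|\mathcal Y|\le K\log^2k$.

Put $\omega_q=\phi_0(q)/\phi_G\in(0,1]$. Since $1-e^{-\omega}\ge\omega/2$ on $[0,1]$, each fixed $Y\subseteq G$ satisfies

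$$\mathrm E\exp\sum_{q\in Y}\omega_q\Big(\frac\rho2-\xi_q\Big)\le1.$$

Summing over $Y\in\mathcal Y$ and applying Jensen's inequality,

$$\mathrm E\sum_{q\in Y_G}\omega_q\Big(\frac\rho2-\xi_q\Big)\le\log|\mathcal Y|\le K\log^2k.$$

By (12), $\mathrm E\sum_{q\in Y_G}\omega_q\xi_q\le1+\rho\sum_{q\in G}\omega_qe_q$, where the $1$ accounts for the cell $\hat p$. Add these two inequalities and multiply by $2\phi_G/\rho$. Since $\log^2k/\sqrt k$ decreases for $k\ge k_0$,

$$\mathrm E\,\phi_0(Y_G)\le2\sum_{q\in G}\phi_0(q)e_q+4K\sqrt k\,(\log^2k)\,\phi_G\le2\sum_{q\in G}\phi_0(q)e_q+\varepsilon k\phi_G.\tag{13}$$

*Step 4: A deterministic route.* Take a route attaining $U(t/(2\Delta\Theta))$, and call it the short route. At each of its steps, insert one sweep of every tile that the footprint meets. The resulting route $\gamma'$ has length at most $(1+\Delta\Theta)t/(2\Delta\Theta)\le t$.

Call a block $G$ *open* if the short route serves no cell of its tile with rank in $[k/2,k)$. If $G$ is not open, some served cell of its tile has rank at least $k/2\ge\sqrt k$, and so has demand at least $j+1$. Then $\gamma'$ sweeps the tile at least $j+1$ times and nearly serves all of $G$.

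If $G$ is open, the $k/2$ cells with ranks in $[k/2,k)$ are unserved by the short route, and each has prior at least $\phi_G$. These sets of cells are disjoint for different blocks. Therefore

$$\sum_{G\text{ open}}k\phi_G\le2\,U\big(t/(2\Delta\Theta)\big).\tag{14}$$

*Step 5: Concatenation.* Follow $\gamma'$, retrace it, and follow $\gamma$. This route has length at most $4t$. A cell that it does not nearly serve is either leading with $N(q)=0$, or lies in $Y_G$ for an open block $G$. By (11), (13) and (14), the expected mass of such cells is at most

$$2\sum_q\phi_0(q)e_q+2\varepsilon\,U\big(t/(2\Delta\Theta)\big).$$

Choose a realization that meets this bound, and repeat each of its configurations $\chi$ times. Taking the infimum over procedures proves (10). ∎

**Theorem V.6 (Lower bound).** *Under Assumption V.2, for every integer $M\ge1$,*

$$V(M)\le48\chi\,(\mathcal R_M^*+\Xi_M).$$

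*If the instance is diffuse, then*

$$\frac{V(M)}{96\chi}\ \le\ \mathcal R_M^*\ \le\ 26g\,V(M)+\frac{2\log M}{\kappa_1}+1.\tag{15}$$

*Proof.* Integrate (10) over $[0,M]$. As $V$ is nondecreasing,

$$\frac{V(M)}{4\chi}\le2\int_0^Me(t)\,dt+4K\varepsilon V(M).$$

We have $\chi\le2\log k_0$, and $\log^3k\le87k^{1/4}$ for all $k\ge1$. Hence

$$32\chi K\varepsilon\le\frac{256K^2\log^3k_0}{\sqrt{k_0}}\le\frac{256\cdot87}{150^2}<1.$$

So $4K\varepsilon\le1/(8\chi)$, and the last term can be absorbed:

$$V(M)\le16\chi\int_0^Me(t)\,dt\le48\chi\int_0^Me(3t)\,dt.\tag{16}$$

Now fix a procedure of finite risk. Let $\pi_q$ be the $\mathbb P_q$-probability that it names $q$ without having sensed $q$. This event has the same probability when there is no target, and the events for different cells are disjoint. Thus $\sum_q\pi_q\le1$.

Run the procedure for at most $t$ steps. If it stops and names an unsensed cell $q$ with $D_q\le t$, return to $x(0)$ and go to sense $q$. The total is at most $3t$ steps, so

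$$e(3t)\le\mathbb P(\tau>t)+\mathbb P(\hat p\ne p)+\sum_q\phi_0(q)\pi_q\mathbf 1\{D_q>t\}.$$

The right side integrates over $[0,M]$ to at most $\mathcal R_M+\Xi_M$. With (16), this proves the first claim.

Suppose the target is at $q$. Outside an event of probability $\pi_q$, the procedure either errs or takes at least $D_q$ steps. Hence

$$\mathcal R_M\ge\sum_qa_q(1-\pi_q)\ge\sum_qa_q-\Xi_M.$$

For a diffuse instance this is at least $\Xi_M$, which gives the lower bound in (15). The upper bound is (9) with optimal routes. ∎

If $P_{fa},\delta\le1/4$, then $\kappa_1\ge\bar\kappa/3$ and $\mu\le20$. In that range $g=O(1+\log\Delta/\bar\kappa)$ and $\chi=O(1+\log K/\bar\kappa)$, with absolute implied constants. Both are bounded by absolute constants if, in addition, $P_{fa}\le1/K$.

### C. Geometry and Computation

Assume now model (1), with a lone agent having sensing radius $r_s>0$. Assume also that $\Omega$ contains the closed $(n-1)r_c$-neighborhood of the mesh, so that a formation may overhang the boundary. Put

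$$R=(n-1)r_c+\sqrt{2nf(r_s)},\qquad H=\lceil3R\sqrt d/d_{\max}\rceil.$$

**Lemma V.7 (Tiles).** *Tile the mesh by half-open cubes of side $2R$. Then one may take*

$$\Delta=2^d,\qquad\Theta=\big(1+\lceil2R\sqrt d/r_s\rceil^d\big)H,\qquad v=7nd.$$

*In particular, $K$ is independent of the region, mesh and prior, and $\chi=O(\log(n+1))$ when the other parameters are fixed.*

*Proof.* We have $q\in S(x)$ exactly when $F(q,x)\ge1/f(r_s)$. In that case some agent has $f(\|q-x_i\|)\le nf(r_s)$, so connectivity gives $\|q-x_1\|\le R$. A closed ball of radius $R$ meets at most $2^d$ of the cubes.

Split a tile into $\lceil2R\sqrt d/r_s\rceil^d$ cubes of diameter at most $r_s$, and choose a cell in each nonempty one. Translate the team rigidly so that agent 1 visits these cells and returns. Each leg has length at most $3R\sqrt d$ and takes at most $H$ steps. The translations are feasible by the convexity of $\Omega$ and its margin. This proves (T1).

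Clearing denominators turns $q\in S(x)$ into a polynomial inequality of degree $2n$ in the $nd$ coordinates of $x$. Warren's bound, in the form given in [19], states that $k\ge l$ polynomials of degree at most $D$ in $l$ variables have at most $(8eDk/l)^l$ sign patterns in $\{-,0,+\}^k$. So there are at most $(44k)^{nd}$ traces on $k$ cells. This bound is trivial when $k<nd$. Finally, $(44k)^{nd}+1\le k^{7nd}$ for $k\ge2$, which proves (T2). ∎

**Lemma V.8 (Efficient routes).** *For a fixed team and sensor, routes $\gamma_k$ with $A_1=37\Delta\Theta$ and $A_2=4$ can be computed in polynomial time, as lists of waypoints.*

*Proof.* We use the prize-collecting Steiner tree algorithm of [20]. Given a rooted graph with nonnegative edge lengths and node penalties, it finds in polynomial time a rooted tree whose length plus omitted penalties is at most twice the minimum.

Let the root be $x_1(0)$, and choose one cell of each tile as its hub. Join the root and hubs pairwise by edges of length $\lceil\text{distance}/d_{\max}\rceil$. These lengths form a metric. To the hub of each tile $B$, attach a path of nodes $(B,1),\dots,(B,\max_{q\in B}m(q))$ with edges of length $\Theta$. Give $(B,i)$ the mass $\phi_0\{q\in B:m(q)=i\}$.

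A rooted tree of length $L$ yields a route of length at most $1+2L$. The team traverses the hub edges by rigid translation and makes one sweep for each attached edge. The route serves all the mass in the tree.

Conversely, let $t=2^k$, and take a route attaining $U(t)$ that meets tile $B$ at $s_B$ steps. Detours from the path of agent 1 connect the hubs of the tiles it meets, at total length at most $t+2H\Delta t$. Every served cell of $B$ has demand at most $s_B$, so at most $\Delta t$ attached edges are needed. As $2H\le\Theta$, some tree of length at most $L_0=3\Delta\Theta t$ omits mass at most $U(t)$.

Let $\phi_{\min}=\min_q\phi_0(q)$. For $0\le i\le\lceil\log_2(4/\phi_{\min})\rceil$, run the algorithm with penalties equal to $2^iL_0$ times the masses. Its length $L$ and omitted mass $u$ satisfy

$$L+2^iL_0u\le2L_0\big(1+2^iU(t)\big).$$

If $U(t)>0$, some $i$ has $1\le2^iU(t)<2$, which gives $L\le6L_0$ and $u\le4U(t)$. If $U(t)=0$, the largest $i$ gives $L\le2L_0$ and $u<\phi_{\min}$, so $u=0$.

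Among the outputs with $L\le6L_0$, keep one with least $u$. Its route has length at most $1+12L_0\le37\Delta\Theta t$. By phase $\lceil\log_2T^*\rceil$ we obtain $u=0$, and that route can be reused in all later phases. ∎

**Corollary V.9 (Instance optimality).** *Fix the dimension, team and sensor. For every region, mesh, prior and integer $M\ge3$ for which the instance is diffuse,*

$$\mathcal R_M^*\asymp V(M)+\log M,$$

*with constants depending only on the fixed parameters. The polynomial-time phased planner, stopped at $\tau_{1/M}\wedge M$, attains this order. If also $M\ge T^*$, its expected confirmation time $\mathbb E[\tau_{1/M}]$ is within a constant factor of the infimum over all planners.*

*Proof.* Since $F\le n/\epsilon$, the miss probability is bounded below by a constant $P_{\min}>0$. Thus $\ell_t(q)\in[P_{\min},e^{\bar\kappa}]$. With $\zeta=\bar\kappa+\log(1/P_{\min})\ge1$, (2) gives $1-\phi(q,t)\ge\frac12e^{-\zeta t}$ for all $q$. Using $e^y\ge1+y$, every procedure has

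$$\mathcal R_M\ge\mathbb E\Big[\tau+\frac M{2\zeta}e^{-\zeta\tau}\Big]\ge\frac{\log M}\zeta.$$

Together with Theorem V.6, (9) and the last two lemmas, this proves the first two claims.

For any planner, stopping at $\tau_{1/M}\ge1$ shows that $\mathcal R_M^*\le\mathbb E[\tau_{1/M}]+1\le2\,\mathbb E[\tau_{1/M}]$. If $M\ge T^*$, then $V(\infty)=V(M)$. The untruncated case of (8), with $\eta=1/M$, gives the last claim. ∎

**Remark V.1 (Scope and limitations).**

*Model.* As in [1], the target is static, communication is lossless, and the sensor model is exact. The lower bound uses the convention of [1] that only cells in the footprint report. Our upper bounds concern Algorithm 1, and we make no convergence claim for the unmodified primal-dual planner of [1].

*Constants.* The constants are large and have not been optimized. The logarithmic dependence on $n$ holds for optimal routes. The routes of Lemma V.8 lose a factor polynomial in $n$.

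*Dominant cells.* The term $\Xi_M$ cannot be dropped. Take two equally likely cells, one in $S(x(0))$ and the other with $D_q\ge M$. Testing the near cell gives $\mathcal R_M^*=O(\log M)$, whereas $V(M)\ge M/2$.

## VI. EXAMPLES

We evaluate the bounds in two cases. No simulations are involved.

*(i) The parameters of [1].* Take $P_{fa}=10^{-6}$, $\delta=10^{-2}$, $c=40000$, a uniform prior, and a lawnmower schedule that senses every cell in each window of $T$ steps. Then $\kappa_1\approx13.62$, $\beta_\delta\approx2.29$ and $\mu\approx1.32$. With $w\equiv1/c$, the bounds on $\mathbb E_p[\tau_\eta]$ are approximately as follows.

| $\eta$ | Lawnmower, [1, Cor. V.5.1] | With the hold rule, Theorem V.4(i) |
|---|---|---|
| $10^{-2}$ | $7.11\,T$ | $2.53\,T+2.2$ |
| $10^{-12}$ | $12.11\,T$ | $2.53\,T+3.9$ |

*(ii) Large regions and fine meshes.* Fix the team and sensor. Let the team start in a cubical region of $N$ tiles with $s$ cells each, under a uniform prior. Visiting the tiles in order and sweeping each $O(1+\log s)$ times serves every cell.

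Conversely, at least half the cells of each tile have demand at least some $m_0\asymp1+\log s$. A route of length $t$ meets at most $\Delta t/m_0$ tiles that often, so $U(t)\ge1/4$ for $t\le Nm_0/(2\Delta)$. Hence $V(\infty)\asymp N(1+\log s)$. For large $N$ and $\eta=1/M\le1/T^*$, Corollary V.9 gives

$$\inf\mathbb E[\tau_\eta]\asymp N(1+\log s)+\log(1/\eta).$$

The bound of [1] for a covering schedule has order $N\log(Ns/\eta)$. Its factors $\log N$ and $\log(1/\eta)$ on the coverage time are therefore avoidable, while no planner can avoid the factor $\log s$.

## VII. CONCLUSION

We gave a planner for connectivity-constrained search whose belief converges to the target at rate at least $\kappa_1$ without a revisiting assumption. Its search time is governed by a deterministic routing problem with demands logarithmic in local prior rank. On diffuse instances, the same routing problem bounds the risk of every adaptive procedure from below, which yields a constant-factor optimal planner in polynomial time. Two questions remain open here: the optimal order when one cell dominates, and polynomial-time routes whose loss does not grow with the team size.

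## REFERENCES

[1] G. J. Ziavras, Z. Zhang, S. Sundaram, and C. G. Brinton, "Belief-driven search in connectivity-constrained mobile sensor networks with convergence guarantees," arXiv:2610.38256, 2026.

[2] H. Zhang, S. Liang, and S. Liu, "Mobile target search with imperfect perception: A partially observable stochastic game theoretical approach," arXiv:2606.20232, 2026.

[3] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[4] M. Naghshvar and T. Javidi, "Active sequential hypothesis testing," *Ann. Statist.*, vol. 41, 2013.

[5] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] T. Lambez and K. Cohen, "Anomaly search with multiple plays under delay and switching costs," arXiv:2108.03082, 2021.

[7] K. Gan, S. Jia, and A. Li, "Greedy approximation algorithms for active sequential hypothesis testing," arXiv:2103.04250, 2021.

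[8] R. Tan, R. Ghuge, and V. Nagarajan, "Informative path planning with limited adaptivity," arXiv:2311.12698, 2023.

[9] A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, and M. Sudan, "The minimum latency problem," in *Proc. STOC*, 1994.

[10] L. Nguyen, "Coverage path planning for minimizing expected time to search for an object with continuous sensing," arXiv:2408.00642, 2024.

[11] N. Chakraborty, P. N. Kasthurirangan, J. S. B. Mitchell, L. Nguyen, and M. Perk, "Provable methods for searching with an imperfect sensor," arXiv:2410.06069, 2024.

[12] J. Li and D. Liu, "Multi-token Markov game with switching costs," arXiv:2107.05822, 2021.

[13] L. D. Stone, *Theory of Optimal Search*. Academic Press, 1975.

[14] M. Kress, K. Y. Lin, and R. Szechtman, "Optimal discrete search with imperfect specificity," *Math. Methods Oper. Res.*, vol. 68, 2008.

[15] E. Rolf, D. Fridovich-Keil, M. Simchowitz, B. Recht, and C. Tomlin, "A successive-elimination approach to adaptive robotic sensing," arXiv:1809.10611, 2018.

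[16] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, 1963.

[17] S. W. Roberts, "A comparison of some control chart procedures," *Technometrics*, vol. 8, 1966.

[18] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

[19] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[20] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, vol. 24, 1995.
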